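\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathbb I}
\newcommand{\B}{\mathcal B}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Rea}{\mathcal R}
\newcommand{\mix}{\mathfrak m}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dv}{div}

\title[Optimal partitions for the Calder\'on problem]{Optimal partitions and the critical dimension in the Bernstein--von-Mises theorem for the Calder\'on problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Calder\'on problem in dimension $d\ge3$ for conductivities that take unknown values in $[\gamma_{\min},\gamma_{\max}]$ on $D$ known cells inside a fixed interior compact set, and equal $1$ elsewhere. The smallest global Lipschitz stability constant attainable by a choice of cells is shown to be $\exp(D^{1/\nu})$, up to constants in the exponent. Here $\nu=d$ if $1\in[\gamma_{\min},\gamma_{\max}]$, and $\nu=2d-2$ otherwise. If $1$ is not an endpoint, it follows that with $N$ observations the largest $D$ for which some choice of cells and electrodes gives a Bernstein--von-Mises theorem, uniformly away from the boundary of the parameter space, has order $(\log N)^\nu$. The cells that attain these orders are fine composites rather than pixels.
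\end{abstract}

\maketitle

\section{Introduction}

In electrical impedance tomography a conductivity in a body $\Omega\subset\R^d$ is inferred from $N$ noisy boundary measurements. Over infinite-dimensional smoothness classes this is possible only at logarithmic rates \cite{Man01,AN19}. For conductivities that are constant on each of $D$ known cells the problem is Lipschitz stable \cite{AV05}. In that setting Bohr \cite{Boh22} showed that, for fixed $D$ and suitable electrodes, the information matrix is invertible and the posterior is asymptotically Gaussian. His constants come from compactness, and he points out that a high-dimensional version of the result should not be expected. This article determines how fast $D$ may grow with $N$ when cells and electrodes are chosen in the best possible way.

The question is governed by the growth of the Lipschitz constant in $D$. Rondi \cite{Ron06} obtained the lower bound $\exp(cD^{1/(2d-1)})$ for cubic cells. Alberti, Aroua, Felisi and Santacesaria \cite{AAFS26} give a lower bound for general $D$-dimensional classes, and an upper bound for mollified pixels which reads $\exp(CD^{29/12})$ when $d=3$. Sarieddine and Jimenez \cite{SJ26} show that the linearisation at conductivity $1$ has about $\log(1/\varepsilon)^d$ singular values above $\varepsilon$. On the other hand, the boundary data have up to about $\log(1/\varepsilon)^{2d-2}$ matrix entries of that size. For $d\ge3$ this leaves two natural candidates for the critical dimension, $(\log N)^d$ and $(\log N)^{2d-2}$.

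We show that both occur. The first is correct when the background value $1$ is a possible value of the cells, and the second is correct when it is not. In either case we construct a partition that attains the optimal order on the \emph{whole} parameter space, for arbitrarily large fixed contrast and without logarithmic loss.

The exponent $2d-2$ has to come from multiple scattering in an inhomogeneous medium. The model does not supply a known medium of this kind, so it must be built from a cell whose value is itself unknown, and it must work for every such value. This is the main difficulty. We first show that a composite can be given an essentially arbitrary small holomorphic dependence on the value of one constituent. We then use this freedom to build a hierarchy of weak mirrors whose unwanted reflections cancel for all values at once.

\subsection{Main results}

Fix a bounded smooth domain $\Omega\subset\R^d$ with $d\ge3$, a compact set $K\subset\Omega$ with nonempty interior, and $I=[\gamma_{\min},\gamma_{\max}]$ with $0<\gamma_{\min}<\gamma_{\max}$. Put
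\[
\Theta=I^D,\qquad
\nu=\begin{cases}d&\text{if }1\in I,\\ 2d-2&\text{if }1\notin I.\end{cases}
\]
A \emph{design} consists of $D$ cells in $K$ and $M$ electrodes on $\partial\Omega$. It determines conductivities $\gamma_\theta$, a forward map $\theta\mapsto G_\theta$ and information matrices $\N_\theta$ as in \cite{Boh22}; see \S\ref{model}. We write $\Lip$ for the least constant such that
\[
|\theta-\theta'|_\infty\le \Lip\cdot\|\Lambda_{\gamma_\theta}-\Lambda_{\gamma_{\theta'}}\|_{H^{1/2}\to H^{-1/2}}\qquad\text{for all }\theta,\theta'\in\Theta .
\]

\begin{theorem}\label{main}
There are $c,C>0$, depending only on $\Omega,K,I$, such that the following holds for all $D\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every design satisfies $\lambda_{\min}(\N_\theta)\le C\exp(-cD^{1/(2d-2)})$ for all $\theta\in\Theta$. If $1\in I$, then also $\lambda_{\min}(\N_{(1,\dots,1)})\le C\exp(-cD^{1/d})$.
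\item There is a design with $M\le CD^{(d-1)/\nu}$ electrodes such that
\begin{equation}\label{stab}
|\theta-\theta'|\le \exp(CD^{1/\nu})\,\|G_\theta-G_{\theta'}\|_\lambda\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
In particular $\lambda_{\min}(\N_\theta)\ge\exp(-2CD^{1/\nu})$ on all of $\Theta$.
\item Taking the infimum over all partitions with $D$ cells in $K$,
\[
c\exp(cD^{1/\nu})\le\inf\Lip\le\exp(CD^{1/\nu}).
\]
\end{enumerate}
\end{theorem}

Part (i) is a dimension count of the kind used in \cite{AAFS26,SJ26}. The new content is the matching construction in (ii).

For the statistical result let $D=D_N$, the design and the prior depend on $N$. Let $\vartheta$ be a draw from the posterior given the data $Z_N$, and let $\Psi_{\theta_0,N}$ be the centring \eqref{centre}. Put
\[
\Delta_N(\theta_0)=\Big\|\mathcal L\big(\sqrt N(\vartheta-\Psi_{\theta_0,N})\,\big|\,Z_N\big)-\mathcal N_D(0,\N_{\theta_0}^{-1})\Big\|_{\mathrm{TV}}\in[0,1],
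\]
with $\Delta_N(\theta_0)=1$ if $\N_{\theta_0}$ is singular.

\begin{theorem}\label{bvm}
There are $c,C>0$, depending only on $\Omega,K,I$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $D_N\le c(\log N)^\nu$. Use the designs of Theorem \ref{main}(ii), and as prior the $D_N$-fold product of a fixed positive Lipschitz density on $I$. Then
\[
\sup\big\{E^N_{\theta_0}\Delta_N(\theta_0):\theta_0\in\Theta,\ \operatorname{dist}(\theta_0,\partial\Theta)\ge N^{-1/4}\big\}\to0 .
\]
\item Let $D_N\ge C(\log N)^\nu$, and use any designs and any priors on $\Theta$. If $1\notin I$, then $\Delta_N(\theta_0)\to1$ uniformly in $\theta_0$ and in the data. If $\gamma_{\min}<1<\gamma_{\max}$, the same holds at $\theta_0=(1,\dots,1)$.
\end{enumerate}
\end{theorem}

In three dimensions, for example, the critical number of cells has order $(\log N)^3$ for $I=[\frac12,2]$ and $(\log N)^4$ for $I=[2,3]$.

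\begin{remark}[Electrodes]
The matrix $G_\theta$ is symmetric, so $\N_\theta$ is singular unless $M(M+1)/2\ge D$. For $1\notin I$ our design therefore also has the least possible order of electrodes, $M\asymp\sqrt D$. We do not impose the sufficient condition of \cite{Boh22} that the electrodes nearly cover $\partial\Omega$. The negative results hold with or without it.
\end{remark}

\begin{remark}[Cells]
Our cells are connected polyhedral domains, as allowed in \cite{Boh22}, but they are finely interwoven. We do not claim that pixels attain \eqref{stab}. The constants $c$ and $C$ are not matched.
\end{remark}

\subsection{The statistical model}\label{model}

A \emph{partition with $D$ cells in $K$} is a family of disjoint domains $\Omega_0,\dots,\Omega_D\subset\Omega$ with piecewise smooth boundaries, whose closures cover $\bar\Omega$, and with $\Omega_1,\dots,\Omega_D\subset K$. We set $\gamma_\theta=1_{\Omega_0}+\sum_p\theta_p1_{\Omega_p}$. \emph{Electrodes} are disjoint measurable sets $J_1,\dots,J_M\subset\partial\Omega$ of positive measure. With $\Lambda_\gamma$ the Dirichlet-to-Neumann operator of $\dv(\gamma\nabla\,\cdot\,)$ and $\psi_i=|J_i|^{-1/2}1_{J_i}$, let
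\[
G(\gamma)=\big(\langle(\Lambda_\gamma-\Lambda_1)\psi_i,\psi_j\rangle\big)_{i,j\le M},\qquad G_\theta=G(\gamma_\theta).
\]
Matrices are viewed as functions from $\{1,\dots,M\}$, with the uniform measure $\lambda$, to $\R^M$. Thus $\|G\|_\lambda^2=M^{-1}\sum_{ij}G_{ij}^2$, and $\|G\|_\lambda$ is at most the operator norm of $G$.

The data $Z_N$ are $N$ independent pairs $(Y_i,X_i)$ with $Y_i=G_\theta(X_i)+\epsilon_i$, where $X_i\sim\lambda$ and $\epsilon_i\sim\mathcal N_M(0,\mathrm{Id})$ are independent. Writing $\I_\theta=dG_\theta$, the information matrix is $\N_\theta=\I_\theta^*\I_\theta$, and
\begin{equation}\label{centre}
\Psi_{\theta_0,N}=\theta_0+\frac1N\N_{\theta_0}^{-1}\sum_{i=1}^N\big(\langle Y_i-G_{\theta_0}(X_i),\partial_pG_{\theta_0}(X_i)\rangle\big)_{p\le D}.
\end{equation}

Constants $c,C>0$ depend only on $\Omega,K,I$ and may change from line to line. For operators on $L^2=L^2(\partial\Omega)$ we write $\|\cdot\|$ for the norm of $\B(L^2)$. After a translation and a dilation, which only affect constants, $K$ contains the closure of $Q=(-3,3)^d$.

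\section{Analytical aspects}

\subsection{Linearisation}

Call a scalar conductivity \emph{admissible} if it equals $1$ outside $K$ and takes values in the convex hull of $I\cup\{1\}$. For $g\in L^2$ let $Fg\in L^2(K,\R^d)$ be the gradient of its harmonic extension, restricted to $K$. The operator $F$ has a smooth kernel.

For admissible $\gamma$ and $f\in L^2(K,\R^d)$ put $E_\gamma f=f+\nabla w|_K$, where $w\in H^1_0(\Omega)$ solves $\dv(\gamma\nabla w)=-\dv((\gamma-1)f)$. By the Lax--Milgram lemma $E_\gamma$ is bounded, and Lipschitz in $\gamma\in L^\infty$, with uniform constants. The $\gamma$-harmonic extension of $g$ has gradient $E_\gamma Fg$ on $K$, so Calder\'on's formula \cite{Cal80} reads
\begin{equation}\label{lin}
\langle d\Lambda_\gamma(\kappa)g,g'\rangle=\int_K\kappa\,E_\gamma Fg\cdot E_\gamma Fg',\qquad\kappa\in L^\infty(K).
\end{equation}
Hence $d\Lambda_\gamma\colon L^\infty(K)\to\B(L^2)$ is uniformly bounded and uniformly Lipschitz in $\gamma$. Integrating along a segment gives
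\begin{equation}\label{diff}
|\langle(\Lambda_\gamma-\Lambda_{\gamma'})g,g'\rangle|\le C\|\gamma-\gamma'\|_\infty\|Fg\|\,\|Fg'\| .
\end{equation}

\begin{lemma}\label{rank}
For $m\ge1$ there is an operator $F_m$ of rank at most $Cm^{d-1}$ with $\|F-F_m\|\le C2^{-m}$. Its range consists of piecewise polynomial fields of degree at most $m$ on a fixed finite partition of $K$.
\end{lemma}

\begin{proof}
Near $K$ the harmonic extension $u$ of $g$ obeys $|\partial^\beta u|\le C^{|\beta|+1}\beta!\,\|g\|_{L^2}$. Split $K$ into finitely many sufficiently small pieces, and on each replace $u$ by a Taylor polynomial of degree $m$. These polynomials are harmonic, so they lie in a space of dimension at most $Cm^{d-1}$.
\end{proof}

\subsection{Products of solutions in one dimension}

For even $n$ let $\Pol_n$ be the space of complex polynomials of degree less than $n$. Let $|p|_{a,\ell}$ be the sum of the moduli of the coefficients of $\xi\mapsto p(a+\ell\xi)$, and put $|p|=|p|_{0,1}$. We use the same notation for polynomials in several variables, with the same substitution in each variable, and for the induced norms of operators and functionals. On $\Pol_n$ the norms $|\cdot|_{a,1}$ with $|a|\le C$, and the $L^2$ and $L^\infty$ norms on a fixed interval, are all equivalent up to factors $e^{Cn}$.

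Let $q\in C_c(0,1)$. For a polynomial $p$ define a function $U_qp$ on $\R$, by induction on the degree, through
\[
(\partial^2-q)U_qp=U_q(p''),\qquad U_qp=p\ \text{ on }(-\infty,0].
\]
To the right of the support of $q$, the function $U_qp$ is a polynomial $S_qp$. The operator $S_q$ preserves $\Pol_n$ and commutes with $\partial^2$. If $q_1$ is supported to the left of $a$ and $q_2$ to the right of $a$, then
\[
S_{q_1+q_2}=S_{q_2}S_{q_1},\qquad U_{q_1+q_2}p=U_{q_2}S_{q_1}p\ \text{ on }[a,\infty).
\]
For $T(x,y)\in\Pol_n\otimes\Pol_n$ put
\[
H_qT(x)=\big((U_q\otimes U_q)T\big)(x,x),\qquad 0\le x\le1 .
\]
The map $H_0$ is restriction to the diagonal and has rank $2n-1$. The next result provides small potentials for which $H_q$ is injective on all symmetric $T$, a space of dimension $n(n+1)/2$, at a cost that is only exponential in $n$.

\begin{proposition}\label{oned}
Let $0<\omega_0<1$. There is $A=A(\omega_0)$ such that for all $n=2\cdot40^j$ with $j\ge0$, and all $0<\eta\le1$, there is a family $q_\omega\in C_c^\infty(0,1)$, indexed by complex $|\omega|<2$, with the following properties.
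\begin{enumerate}[label=(\alph*)]
\item The map $\omega\mapsto q_\omega\in C[0,1]$ is holomorphic and real for real $\omega$. Moreover $q_0=0$ and $\|q_\omega\|_\infty\le\eta$.
\item For every $\omega$, the operator $S_{q_\omega}$ commutes with $\partial$ on $\Pol_n$.
\item If $|\omega|\ge\omega_0$, then $|T|\le e^{An}\eta^{-n/8}\|H_{q_\omega}T\|_\infty$ for all symmetric $T\in\Pol_n\otimes\Pol_n$.
\end{enumerate}
\end{proposition}

Property (b) says that $q_\omega$ is reflectionless to order $n$. It is needed only to run the induction. Structures that scatter trivially to high order are used for cloaking in \cite{AKLL13}.

The proof uses two lemmas. Both involve the mirrors $R_tp(x)=p(2t-x)$, which anticommute with $\partial$. An operator $Y$ on $\Pol_n$ that anticommutes with $\partial$ is determined by the functional $\delta_0Y\colon p\mapsto Yp(0)$, because $(Yp)^{(j)}(0)=(-1)^jYp^{(j)}(0)$.

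\begin{lemma}\label{control}
Fix an open interval $\mathcal J\subset(0,1)$. The following holds on $\Pol_n$, with $C$ depending only on $\mathcal J$.
\begin{enumerate}[label=(\roman*)]
\item If $\|q\|_\infty\le1$, then $\|U_qp\|_{C^1[-3,3]}\le e^{Cn}|p|$ and $|S_q^{\pm1}|\le e^{Cn}$.
\item If $Y$ anticommutes with $\partial$ and $|Y|\le e^{-Cn}$, then there is $q\in C_c^\infty(\mathcal J)$, linear in $Y$, with $\|q\|_\infty\le e^{Cn}|Y|$ and $|S_q-1-Y|\le e^{Cn}|Y|^2$.
\item If $E$ commutes with $\partial^2$ and $|E|\le e^{-Cn}$, then there is $q\in C_c^\infty(\mathcal J)$, holomorphic in $E$, with $\|q\|_\infty\le e^{Cn}|E|$ and such that $S_q(1+E)$ commutes with $\partial$.
\end{enumerate}
In (ii) and (iii), real operators give real potentials.
\end{lemma}

\begin{proof}
Let $y(x,s)$ solve $y''=(q+s^2)y$ with $y=e^{sx}$ for $x\le0$. Then $U_qx^j=\partial_s^jy(x,0)$, and $|y|+|y'|\le Ce^{C|s|}$ on $[-3,3]$. Cauchy's estimate on $|s|=n$ bounds $U_q$, and restriction to $[1,2]$ then bounds $S_q$. The inverse of $S_q$ is obtained by solving from right to left, so it obeys the same bound. This proves (i).

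The map $q\mapsto S_q$ is holomorphic. To first order in $q$, for $x\ge1$,
\[
y(x,s)=e^{sx}+\int q(t)\,\frac{e^{sx}-e^{s(2t-x)}}{2s}\,dt+\dots
\]
Its derivative at $0$ is therefore $B_qp(x)=\frac12\int q(t)\int_{2t-x}^xp(z)\,dz\,dt$. By (i) and Cauchy's estimates, the remainder $S_q-1-B_q$ has norm at most $e^{Cn}\rho^2$ and Lipschitz constant at most $e^{Cn}\rho$ on $\{\|q\|_\infty\le\rho\}$, for $\rho\le\frac12$. Direct calculation gives
\begin{equation}\label{born}
B_{g'}=[\partial,B_g]=\int g(t)R_t\,dt\qquad\text{for }g\in C_c^\infty(\mathcal J).
\end{equation}
For each functional $\varphi$ on $\Pol_n$ there is $g_\varphi\in C_c^\infty(\mathcal J)$, linear in $\varphi$, with
\[
\int g_\varphi(t)p(2t)\,dt=\varphi(p),\qquad\|g_\varphi\|_{C^1}\le e^{Cn}|\varphi| .
\]
Indeed, fix a bump function $\chi\ge0$ in $\mathcal J$, seek $g_\varphi$ in $\chi\Pol_n$, and use $\int\chi(t)|p(t)|^2dt\ge e^{-Cn}|p|^2$.

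For (ii) take $q=g_\varphi'$ with $\varphi=\delta_0Y$. Then $B_q=Y$ by \eqref{born}.

For (iii), note that if $S$ commutes with $\partial^2$, then $[\partial,S]$ anticommutes with $\partial$. So $S$ commutes with $\partial$ as soon as $\varpi(S):=\delta_0[\partial,S]$ vanishes. By \eqref{born}, $\varpi(B_{g_\varphi})=\varphi$. With $q=g_\varphi$, the equation $\varpi(S_q(1+E))=0$ becomes
\[
\varphi=-\varpi(S_{g_\varphi}-1-B_{g_\varphi})-\varpi(S_{g_\varphi}E).
\]
For suitable $C'$ and then large $C$, the right side is a contraction of the ball $|\varphi|\le e^{-C'n}$ whenever $|E|\le e^{-Cn}$. Picard iteration from $0$ gives a fixed point with the stated bound and dependence on $E$.
\end{proof}

Now let $n=40n'$ with $n'$ even, and let $k=320$. Put $Y_0=0$, and let $Y_1,\dots,Y_{2k}$ be the operators $R_t$ and $\partial_tR_t$ at $t=1,\dots,k$. All of them anticommute with $\partial$ and have norm at most $e^{Cn}$. Write $Y^{(2)}=Y\otimes1+1\otimes Y$.

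\begin{lemma}\label{hermite}
For each $0\le i\le2k$ fix $k$ distinct points $a_{i1},\dots,a_{ik}\in[0,1]$. Let $T\in\Pol_n\otimes\Pol_n$ be symmetric and let $z\ne0$. Suppose that, for all $i$ and $j$, the Taylor coefficients of total order at most $n'/2$ of $T+zY_i^{(2)}T$ at $(a_{ij},a_{ij})$ are bounded by $\delta$. Then $|T|\le e^{Cn}\delta/|z|$, where $C$ depends only on the points.
\end{lemma}

\begin{proof}
Let $r=\lceil n'/4\rceil$, so that $2r-2\le n'/2$ and $2n\le kr\le Cn$. Suppose $f$ has degree less than $kr$, and its Taylor coefficients of order less than $r$ at $k$ fixed nodes are bounded by $1$. Then
\begin{equation}\label{herm}
|f|\le e^{Cn}.
\end{equation}
To see this, let $\pi$ be the monic polynomial with these nodes as simple zeros. Then $f/\pi^r$ is the sum of its principal parts, whose coefficients are at most $C^r$ by Cauchy's estimate.

Substitute $x=u+v$ and $y=u-v$. By \eqref{herm} in the variable $u$, the coefficients of $v^0,\dots,v^{r-1}$ in $T+zY_i^{(2)}T$ have norm at most $e^{Cn}\delta$. Subtracting the case $i=0$, those of $Y_i^{(2)}T$ have norm at most $e^{Cn}\delta/|z|$.

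The polynomial $\Phi(u,v)=T(u+v,u-v)$ is even in $v$, and so
\[
R_t^{(2)}T=\Phi(t+v,u-t)+\Phi(t-v,u-t).
\]
For even $l$, the coefficients of $v^l$ in this expression and in its $t$-derivative are
\[
\frac2{l!}\,\partial_1^l\Phi(t,u-t)\qquad\text{and}\qquad\frac2{l!}\,\big(\partial_1^{l+1}\Phi-\partial_1^l\partial_2\Phi\big)(t,u-t).
\]
Adding the $u$-derivative of the first to the second isolates $\partial_1^{l+1}\Phi$. Thus $|\partial_1^l\Phi(t,\cdot)|/l!\le e^{Cn}\delta/|z|$ for all $l<r$ and $t=1,\dots,k$. A second application of \eqref{herm} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oned}]
For $n=2$ take $q_\omega=0$, since a symmetric $T=a+b(x+y)+cxy$ is determined by $T(x,x)$. Now assume the result for $n'=n/40$ and all $\eta$. The constants $C$ below do not depend on $A$, $n$, $\eta$, or on a large constant $B$ that is fixed at the end.

\emph{Step 1: parameters.} Put $\varepsilon=\eta e^{-Bn}$, and define $\ell$ and $\Gamma\ge1$ by
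\[
\ell^{n'/4}=e^{-An'}\eta^{n'/8}\varepsilon^2,\qquad\Gamma=e^{An'}(\eta\ell^2)^{-n'/8}.
\]
Then
\begin{equation}\label{par}
\Gamma\ell^{n'/2}=\varepsilon^2,\qquad\ell^{n'-1}\le\varepsilon^2,\qquad\ell\le e^{-4A}.
\end{equation}
Let $\tilde q_\omega$ be the family for the pair $(n',\eta\ell^2)$; its constant in (c) is $\Gamma$. A \emph{copy at $a$} is the potential $\ell^{-2}\tilde q_\omega((x-a)/\ell)$, which is bounded by $\eta$.

\emph{Step 2: the effect of one copy.} Work in the variable $\xi=(x-a)/\ell$. By (b), the operators $S_{\tilde q_\omega}^{\pm1}$ are given on $\Pol_{n'}$ by
\[
Z_\pm=\sum_{j<n'}z_j^\pm\,\partial_\xi^j/j!,\qquad z_j^\pm=(S_{\tilde q_\omega}^{\pm1}\xi^j)(0),\qquad|z_j^\pm|\le e^{Cn}.
\]
Use these formulas to define $Z_\pm$ on $\Pol_n$. There $1-Z_+Z_-$ is divisible by $\partial_\xi^{n'}$, so $Z_+^{-1}=Z_-\sum_{j<40}(1-Z_+Z_-)^j$. The operators $Z_\pm$ commute with translations, and $\partial_\xi=\ell\partial_x$. Hence
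\begin{equation}\label{zbound}
|Z_+^{\pm1}|\le e^{Cn},\qquad|Z_+^{\pm1}|_{a',\ell}\le e^{Cn}\quad\text{for every }a'.
\end{equation}
The difference $S_{\tilde q_\omega}-Z_+$ commutes with $\partial^2$ and vanishes on $\Pol_{n'}$, so it lowers degrees by at least $n'-1$. Its $|\cdot|_{a,\ell}$-norm is at most $e^{Cn}$. Returning to the variable $x$, the operator of a copy satisfies
\begin{equation}\label{copy}
|S_{\rm copy}-Z_+|\le e^{Cn}\ell^{n'-1}\le e^{Cn}\varepsilon^2 .
\end{equation}

\emph{Step 3: the construction.} Divide $[0,1]$ into $(2k+1)(k+1)+1$ equal slots. They form groups $i=0,\dots,2k$ of $k+1$ slots each, followed by one final slot. For large $A$ each slot is longer than $\ell$. We fill the slots from left to right. At any stage let $S$ be the operator of the potential built so far, and let $Z$ be $Z_+$ raised to the number of copies used so far.

In the first slot of group $i$ place the potential of Lemma \ref{control}(ii) for
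\[
Y=\varepsilon\omega\,Z(Y_i-Y_{i-1})Z^{-1},\qquad Y_{-1}=0.
\]
This operator anticommutes with $\partial$, because $Z$ commutes with $\partial$. In the other $k$ slots of the group place copies at the left endpoints $a_{i1},\dots,a_{ik}$. The number of slots is fixed. So for large $B$, induction over the slots using \eqref{zbound} and \eqref{copy} gives
\begin{equation}\label{state}
|Z^{-1}S-1-\varepsilon\omega Y_i|\le e^{Cn}\varepsilon^2
\end{equation}
before and after each copy of group $i$, for all $|\omega|<2$.

At the final slot, $E=SZ^{-1}-1$ has norm at most $e^{Cn}\varepsilon$. We place there the potential of Lemma \ref{control}(iii). The total operator is then $S_q(1+E)Z$, which gives (b).

All potentials other than the copies are bounded by $e^{Cn}\varepsilon\le\eta$. Every piece is holomorphic in $\omega$ and real for real $\omega$. At $\omega=0$ every piece vanishes, since then $S=Z=1$ throughout. This gives (a).

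\emph{Step 4: the estimate.} Let $|\omega|\ge\omega_0$, let $T$ be symmetric, and put $m=\|H_{q_\omega}T\|_\infty$. At the start of the copy at $a=a_{ij}$ define
\[
\tilde T(\xi,\xi')=\big((S\otimes S)T\big)(a+\ell\xi,a+\ell\xi').
\]
Then $H_{\tilde q_\omega}\tilde T(\xi)=H_{q_\omega}T(a+\ell\xi)$. The monomials of $\tilde T$ outside $\Pol_{n'}\otimes\Pol_{n'}$ have total degree at least $n'$, so their sum has norm at most $e^{Cn}\ell^{n'}|T|$. Applying the induction hypothesis to the remaining part, and Lemma \ref{control}(i) to this sum, we get
\[
|(S\otimes S)T|_{a,\ell}=|\tilde T|\le\Gamma\big(m+e^{Cn}\ell^{n'}|T|\big).
\]
By \eqref{zbound} we may replace $S$ by $Z^{-1}S$ at the cost of a factor $e^{Cn}$. A Taylor coefficient at $(a,a)$ of total order at most $n'/2$ is bounded by $\ell^{-n'/2}|\cdot|_{a,\ell}$. In view of \eqref{par} and \eqref{state}, the hypothesis of Lemma \ref{hermite} therefore holds with
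\[
z=\varepsilon\omega,\qquad\delta=e^{Cn}\varepsilon^2\big(\ell^{-n'}m+|T|\big).
\]
It follows that $|T|\le e^{Cn}\varepsilon(\ell^{-n'}m+|T|)$. Fix $B$ so large that $e^{Cn}\varepsilon\le\frac12$ and Step 3 applies. Then $|T|\le\ell^{-n'}m$. Finally, as $n'\ge2$,
\[
\ell^{-n'}=e^{(A/10+8B)n}\,\eta^{-n'/2-8}\le e^{An}\eta^{-n/8}
\]
provided $A\ge10B$. The choice of $B$ did not depend on $A$, so the induction closes.
\end{proof}

\subsection{Composite conductivities}

A measurable partition of $Q$ into $D+1$ sets, carrying the values $1,\theta_1,\dots,\theta_D$, gives a family of conductivities indexed by $\theta\in\Theta$. We call a family of matrix conductivities on $Q$ \emph{realisable} if it lies in the closure of these families, for the topology of $H$-convergence at each $\theta$. The geometry is thus not allowed to depend on $\theta$. All families are extended by $1$ outside $Q$.

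We use the following standard facts about uniformly elliptic symmetric coefficients; see \cite[Chapter 1]{All02}.
\begin{itemize}
\item $H$-convergence is metrisable and local, and is implied by almost everywhere convergence.
\item It implies convergence of $\langle\Lambda_\gamma g,g'\rangle$ for $g,g'\in H^{1/2}(\partial\Omega)$.
\item Fine layers of diagonal matrices, normal to $e_i$, $H$-converge to a diagonal matrix. Its $i$-th entry is the harmonic mean, and its other entries are the arithmetic means, of the corresponding entries of the layers.
\end{itemize}

Let $\Rea$ be the set of realisable families that are diagonal and independent of $x$, written as vectors of $d$ functions of $\theta$. It is closed under pointwise limits, permutations of the entries, and lamination. By locality and closure, a family that is piecewise continuous in $x$ and belongs to $\Rea$ at each $x$ is realisable.

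For weights $t_j\ge0$ with sum $1$, and $a_j>0$, put
\[
\mix(t;a)=\frac{d-1}d\sum_jt_ja_j+\frac1d\Big(\sum_j\frac{t_j}{a_j}\Big)^{-1}.
\]
From now on we write $\zeta=\theta_1$.

\begin{proposition}\label{composite}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If finitely many scalar families $a_j$ belong to $\Rea$, so does $\mix(t;a)$.
\item There are smooth real functions $b,\omega$ on $(0,\infty)$ with $b>0$, $b'>0$, $|\omega|<1$, and $\omega(\zeta)\ne0$ for $\zeta\ne1$, such that
\[
\frac{b(\zeta)}{1+f(\omega(\zeta))}\in\Rea
\]
whenever $f$ is holomorphic on $\{|\omega|<2\}$, real on the real axis, and satisfies $f(0)=0$ and $|f|\le1$.
\end{enumerate}
\end{proposition}

Part (i) rests on Schulgasser's averaging construction \cite{Sch77}. Part (ii) starts from Tartar's sequential laminates \cite{All02}, and follows Milton's idea of realising prescribed effective conductivity functions by laminates \cite{Mil02}.

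\begin{proof}
If two vectors in $\Rea$ have the same $i$-th entry, lamination normal to $e_i$ produces all their convex combinations. Since $d\ge3$, this applies to a vector and its image under a transposition; we call such a combination a \emph{transfer}. Averaging pairs of entries in cyclic order converges to the mean of all entries. So $\Rea$ contains the normalised trace of each of its elements. Applying this to a simple laminate of the $a_j$ proves (i).

For (ii), laminate a vector $a$ with the phase $1$, normal to $e_i$, keeping a fraction $t$ of $a$. The result $a'$ satisfies $t/(a_j'-1)=1/(a_j-1)+\delta_{ij}(1-t)$. Start from $a=\zeta$ and do this for $i=1,\dots,d$, lowering the total fraction of $\zeta$ by $m_i/2$ in step $i$. We obtain
\[
(s(m_1),\dots,s(m_d))\in\Rea,\qquad s(m)=1+\frac{\zeta-1}{2+m(\zeta-1)},
\]
for all $m_i\ge0$ with $\sum m_i=1$. Put $s_0=s(1/d)$ and $s_1=\frac12(s(0)+s(2/d))$. For $\zeta\ne1$ the function $s$ is strictly convex or strictly concave in $m$, so $s_0\ne s_1$.

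Consider the set of $w\in\R^d$ with $(s_0+w_i(s_1-s_0))_i\in\Rea$. It contains $0$, and by one transfer it contains $(1,1,0,\dots,0)$. These share their last entry, so it contains $(t,t,0,\dots,0)$ for $0\le t\le1$. Every $w\in[1/d,2/d]^d$ is majorised by this vector with $t=\frac12\sum w_i$, because no entry of $w$ exceeds the sum of the others. Hence $w$ is reached from it by finitely many transfers \cite[\S2.19]{HLP52}. We conclude that
\[
\big(b_0(1+\alpha t_i)\big)_i\in\Rea\ \text{ for all }t\in[-1,1]^d,\qquad b_0=s_0+\frac{3(s_1-s_0)}{2d},\quad\alpha=\frac{s_1-s_0}{2d\,b_0}.
\]
These entries are positive, so $|\alpha|<1$.

Now laminate normal to $e_1$ while varying only $t_1$. This replaces the first entry by a harmonic mean and leaves the others unchanged. Doing the same for $i=2,\dots,d$ and passing to limits, we find that the scalar
\[
b_0\Big(\frac1\pi\int_0^\pi\frac{1+\operatorname{Re}f(e^{i\phi})}{1+\alpha\cos\phi}\,d\phi\Big)^{-1}
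\]
belongs to $\Rea$, since the numerator is nonnegative with mean $1$. Define $\omega\in(-1,1)$ by $\alpha=-2\omega/(1+\omega^2)$. By Poisson's formula the displayed scalar equals $b/(1+f(\omega))$, with $b=b_0(1-\omega^2)/(1+\omega^2)$.

Taking $f=0$ shows that $b$ is a harmonic mean of convex combinations of the $s(m)$, with weights independent of $\zeta$. As $\partial_\zeta s(m)>0$, we have $b'>0$.
\end{proof}

\subsection{The reference medium}

\begin{proposition}\label{reference}
For each $n=2\cdot40^j$ there is a realisable scalar family $\sigma_\zeta$, $\zeta\in I$, with $|\nabla\sigma_\zeta|+|\partial_\zeta\sigma_\zeta|+|\partial_\zeta^2\sigma_\zeta|\le C$, and an integer $r\in[cn^\nu,n^\nu]$, such that the following holds for every $\zeta\in I$.
\begin{enumerate}[label=(\alph*)]
\item The operator $d\Lambda_{\sigma_\zeta}(\partial_\zeta\sigma_\zeta)$ is positive semidefinite and has norm at least $c$.
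\item There are points $x_1,\dots,x_r\in[0,1]^d$, functionals $\mathsf T_i$ on $\B(L^2)$ of norm at most $e^{Cn}$, and functions $\phi_i$, such that
\[
\mathsf T_i\big(d\Lambda_{\sigma_\zeta}(\kappa)\big)=\int\kappa\phi_i,\qquad|\phi_i(x)-\delta_{ij}|\le e^{-n}\ \text{ for }|x-x_j|\le e^{-Cn}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $1\in I$, put $\tilde\sigma_\zeta=\zeta$. If $1\notin I$, apply Proposition \ref{oned} with $\omega_0=\min_I|\omega(\zeta)|>0$ and a small constant $\eta$, and put
\[
W_\omega(x)=\prod_{a<d}(U_{q_\omega}1)(x_a),\qquad\tilde\sigma_\zeta=b(\zeta)W_{\omega(\zeta)}^2 .
\]
We have $W_0=1$ and $\|W_\omega-1\|_{C^1(Q)}\le C\eta$ for $|\omega|<2$. So Proposition \ref{composite}(ii) applies at each $x\in Q$, with $f(\omega)=W_\omega(x)^{-2}-1$. For small $\eta$, Cauchy's estimate gives $\partial_\zeta\tilde\sigma_\zeta\ge c$.

In both cases set
\[
\sigma_\zeta=\mix(1-\chi,\chi;1,\tilde\sigma_\zeta),
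\]
where $\chi\in C_c^\infty(Q)$ satisfies $0\le\chi\le1$ and equals $1$ on $Q'=(-2,2)^d$. This family is realisable and obeys the stated bounds. Moreover $\partial_\zeta\sigma_\zeta\ge0$ everywhere, and $\partial_\zeta\sigma_\zeta\ge c$ on $Q'$.

\emph{Local solutions.} Fix $\zeta$. We find points $x_i$, at most $Cn^d$ solutions $v_\beta$ of $\dv(\sigma_\zeta\nabla v)=0$ in $Q'$, and coefficients $T^i_{\beta\beta'}$, such that
\begin{equation}\label{lagrange}
\sum_{\beta,\beta'}T^i_{\beta\beta'}\nabla v_\beta\cdot\nabla v_{\beta'}(x_j)=\delta_{ij},\qquad\|v_\beta\|_{H^1(Q')}+|T^i_{\beta\beta'}|\le e^{Cn}.
\end{equation}

Suppose $1\in I$. For $\xi\in2\pi\{1,\dots,n\}^d$ choose $\xi'\perp\xi$ with $|\xi'|=|\xi|$. The gradients of Calder\'on's harmonic functions $\exp(\frac12(\mathrm i\xi\pm\xi')\cdot x)$ have product $-\frac12|\xi|^2e^{\mathrm i\xi\cdot x}$. Discrete Fourier inversion on the $r=n^d$ points of $n^{-1}\{0,\dots,n-1\}^d$ gives \eqref{lagrange}, after separating real and imaginary parts.

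Suppose $1\notin I$, and drop the index $\omega(\zeta)$. Write $x=(x',x_d)$. For $\beta\in\{0,\dots,n-1\}^{d-1}$ the polynomial
\[
h_\beta=\sum_{l\ge0}\frac{(-1)^lx_d^{2l+1}}{(2l+1)!}\,\Delta_{x'}^l\,x'^\beta
\]
is harmonic, and $|h_\beta|\le e^{Cn}$. Applying $U_q$ in each of the first $d-1$ variables turns it into a solution $V_\beta$ of $\Delta V=\sum_{a<d}q(x_a)V$. The function $W$ solves the same equation, so $v_\beta=V_\beta/W$ solves $\dv(W^2\nabla v)=0$. On the hyperplane $x_d=0$,
\[
\nabla v_\beta=W^{-1}\prod_{a<d}(U_qx^{\beta_a})(x_a)\,e_d .
\]
The space $\{H_qT:T\text{ real symmetric}\}$ has dimension $n(n+1)/2$. Choose that many nodes in $[0,1]$ maximising the modulus of the interpolation determinant. The associated Lagrange functions $H_qT_l$ are bounded by $1$, so $|T_l|\le e^{Cn}$ by Proposition \ref{oned}(c). Tensor products of the $T_l$, multiplied by the value of $W^2$ at the corresponding node, give \eqref{lagrange} on a product grid of $r=(n(n+1)/2)^{d-1}$ points in the hyperplane.

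\emph{Global solutions.} Let $Q''=(-\frac32,\frac32)^d$. Since $\sigma_\zeta$ is uniformly Lipschitz and $\Omega\setminus\bar Q''$ is connected, the Runge theorem of R\"uland and Salo \cite[Theorem 3]{RS19} applies; it is used in the same way in \cite{SJ26}. For every solution $v$ in $Q'$ and $0<\delta<1$, it provides a solution $u$ in $\Omega$ with
\[
\|u-v\|_{L^2(Q'')}\le\delta\|v\|_{H^1(Q')},\qquad\|u\|_{H^{1/2}(\partial\Omega)}\le C\delta^{-C}\|v\|_{L^2(Q'')}.
\]
By interior estimates, the $L^2(Q'')$ norm of a solution controls its $C^{1,1/2}$ norm on $[-\frac54,\frac54]^d$.

Approximate each $v_\beta$ by such a $u_\beta$, with $\delta=e^{-C'n}$ and $C'$ large, and let $g_\beta$ be the boundary value of $u_\beta$. Then (b) holds with
\[
\mathsf T_i(X)=\sum T^i_{\beta\beta'}\langle Xg_\beta,g_{\beta'}\rangle,\qquad\phi_i=\sum T^i_{\beta\beta'}\nabla u_\beta\cdot\nabla u_{\beta'} .
\]
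For (a), use \eqref{lin} and approximate the local solution $v=x_d$ with a small fixed $\delta$.
\end{proof}

\section{Choice of cells and electrodes}

\subsection{The remaining cells}

We add the phases $\theta_2,\dots,\theta_D$ at small random concentrations. Identifiability from random measurements is studied in \cite{APSS26}. Here the randomness is in the cells, and we need a quantitative bound.

\begin{proposition}\label{cells}
For every $D$ there is a realisable scalar family $\hat\sigma_\theta$ such that, for all $\theta,\theta'\in\Theta$,
\[
\|\hat\sigma_\theta-\hat\sigma_{\theta'}\|_\infty\le C|\theta-\theta'|_\infty,\qquad\|\Lambda_{\hat\sigma_\theta}-\Lambda_{\hat\sigma_{\theta'}}\|\ge\exp(-CD^{1/\nu})\,|\theta-\theta'|_\infty .
\]
\end{proposition}

\begin{proof}
Choose $n\le CD^{1/\nu}$ in Proposition \ref{reference} so that $6D\le r$ and $re^{-n}\le\frac12$. Divide $[0,1]^d$ into equal cubes of side $\rho\ge e^{-Cn}$, whose diameter is less than the radius in part (b). Let $k_2,\dots,k_D$ vanish outside $[0,1]^d$ and be constant on each cube, with all values independent and uniform in $[0,1]$. For $0<\tau\le1/(2D)$ put
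\[
\hat\sigma_\theta=\mix\Big(1-\tau\sum_pk_p,\ \tau k_2,\dots,\tau k_D;\ \sigma_\zeta,\theta_2,\dots,\theta_D\Big).
\]
This family is realisable by Proposition \ref{composite}(i). From the formula for $\mix$,
\begin{gather*}
\hat\sigma_\theta=\sigma_\zeta+O(\tau D),\qquad\partial_\zeta\hat\sigma_\theta=\partial_\zeta\sigma_\zeta+O(\tau D),\\
\partial_{\theta_p}\hat\sigma_\theta=\frac{\tau k_p}d\Big(d-1+\frac{\sigma_\zeta^2}{\theta_p^2}+O(\tau D)\Big).
\end{gather*}
The first inequality follows.

Pass from $\theta'$ to $\theta$ by changing first $\zeta'$ to $\zeta$, along $\zeta_t=\zeta'+t(\zeta-\zeta')$, and then the other coordinates along a segment. With $h_1=\zeta-\zeta'$ and $h_p=\tau(\theta_p-\theta_p')$ for $p\ge2$, this gives
\begin{equation}\label{secant}
\Lambda_{\hat\sigma_\theta}-\Lambda_{\hat\sigma_{\theta'}}=\mathcal S(\theta,\theta',h)+O(\tau D^2|h|_\infty),
\end{equation}
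where
\begin{gather*}
\mathcal S(\theta,\theta',h)=h_1\int_0^1d\Lambda_{\sigma_{\zeta_t}}(\partial_\zeta\sigma_{\zeta_t})\,dt+\sum_{p\ge2}h_p\,d\Lambda_{\sigma_\zeta}(k_p\mu_p),\\
\mu_p=\frac1d\Big(d-1+\frac{\sigma_\zeta^2}{\theta_p\theta_p'}\Big)\in[c,C].
\end{gather*}
The map $\mathcal S$ does not depend on $\tau$. We now regard $(\theta,\theta',h)$ as independent variables with $|h|_\infty=1$. We claim that for each fixed triple and all $0<\delta\le c$,
\begin{equation}\label{small}
\mathbb P\big(\|\mathcal S(\theta,\theta',h)\|\le2\delta\big)\le(e^{Cn}\delta)^r .
\end{equation}

The integrand in the first term of $\mathcal S$ is positive semidefinite, uniformly Lipschitz in $t$, and of norm at least $c$. So the norm of the integral is bounded below by a positive constant. If $|h_p|\le c_1/D$ for all $p\ge2$, with $c_1$ small, then $|h_1|=1$ and the event in \eqref{small} is empty.

Otherwise fix $p\ge2$ with $|h_p|>c_1/D$. Take $x_j,\mathsf T_i,\phi_i$ for this value of $\zeta$, and let $Q_j$ be a closed grid cube containing $x_j$. By Proposition \ref{reference}(b) these cubes are distinct. Condition on all random values except the values $y_j$ of $k_p$ on $Q_1,\dots,Q_r$. Then $(\mathsf T_i\mathcal S)_{i\le r}$ is an affine function of $y$, with matrix
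\[
h_p\int_{Q_j}\mu_p\phi_i=h_p\,(\delta_{ij}+e_{ij})\int_{Q_j}\mu_p,\qquad|e_{ij}|\le e^{-n}\le\frac1{2r}.
\]
Its inverse has norm at most $CD\rho^{-d}\le e^{Cn}$ on $\ell^\infty$. So the event confines $y$ to a cube of side $e^{Cn}\delta$, which proves \eqref{small}.

For every choice of the $k_p$, the map $\mathcal S$ is Lipschitz in the sup norm of $(\theta,\theta',h)$ with constant $CD$. Take a net of mesh $\delta/(CD)$; it has at most $(C'D/\delta)^{3D}$ points. Since $3D\le r/2$, the probability that $\|\mathcal S\|\le2\delta$ somewhere on the net is at most $(e^{Cn}\delta^{1/2})^r$. This is less than $1$ for $\delta=e^{-C''n}$ with $C''$ large.

Hence for some choice of the $k_p$ we have $\|\mathcal S(\theta,\theta',h)\|\ge\delta|h|_\infty$ everywhere. With $\tau=c\delta/D^2$, equation \eqref{secant} gives the lower bound $\frac12\delta\tau|\theta-\theta'|_\infty$.
\end{proof}

\subsection{Few electrodes}

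That $Cm^{d-1}$ electrodes capture the data to accuracy $2^{-m}$ is the principle behind \cite{AAFS26}, where it is used for analytic boundaries and the complete electrode model. We need the following version for our model.

\begin{lemma}\label{electrodes}
For every $m\ge1$ there are $M\le Cm^{d-1}$ electrodes such that all admissible $\gamma,\gamma'$ satisfy
\[
\|\Lambda_\gamma-\Lambda_{\gamma'}\|\le e^{Cm}\|G(\gamma)-G(\gamma')\|_\lambda+C2^{-m}\|\gamma-\gamma'\|_\infty .
\]
\end{lemma}

\begin{proof}
Partition $\partial\Omega$ into $M_0\le C2^{m(d-1)}$ patches of diameter at most $2^{-m}$. Let $\psi_j$ be their normalised indicators and $P$ the orthogonal projection onto their span. Since $F$ has a smooth kernel, $\|F(1-P)\|\le C2^{-m}$.

Among the vectors $F_{dm}\psi_j$ from Lemma \ref{rank} choose a basis of their span with maximal volume. The corresponding $M\le Cm^{d-1}$ patches are the electrodes. By Cramer's rule every $F_{dm}\psi_j$ is a combination of the basis with coefficients in $[-1,1]$. So there is an operator $L=LP$, with range in the span of the electrode indicators, such that $F_{dm}L=F_{dm}P$ and $\|L\|\le(MM_0)^{1/2}$. It follows that
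\[
\|F(1-L)\|\le\|F(1-P)\|+\|F-F_{dm}\|\,\|P-L\|\le C2^{-m}.
\]
Let $X=\Lambda_\gamma-\Lambda_{\gamma'}$. By \eqref{diff}, $\|X-L^*XL\|\le C2^{-m}\|\gamma-\gamma'\|_\infty$. Finally, $\|L^*XL\|\le\|L\|^2M^{1/2}\|G(\gamma)-G(\gamma')\|_\lambda$.
\end{proof}

\section{Proof of the main theorems}

\subsection{Information and stability}

\begin{proof}[Proof of Theorem \ref{main}]
(i) For $h\in\R^D$ let $\kappa_h=\sum_ph_p1_{\Omega_p}$, and fix $\gamma=\gamma_\theta$. The requirement
\[
\int_K\kappa_h\,E_\gamma F_mg\cdot E_\gamma F_mg'=0\qquad\text{for all }g,g'
\]
imposes at most $Cm^{2d-2}$ linear conditions on $h$. If $\gamma=1$, then $E_\gamma$ is the identity and the products are piecewise polynomials of degree at most $2m$, so there are at most $Cm^d$ conditions. Whenever $D$ exceeds the number of conditions there is a solution $h\ne0$. By \eqref{lin} and Lemma \ref{rank} it satisfies
\begin{equation}\label{weak}
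(h^T\N_\theta h)^{1/2}\le\|d\Lambda_\gamma(\kappa_h)\|\le C2^{-m}|h|_\infty .
\end{equation}
Taking $m$ as large as possible proves (i). Bounded values of $D$ are covered by enlarging $C$.

(ii) Apply Lemma \ref{electrodes} to the family of Proposition \ref{cells}, with $m$ a large multiple of $D^{1/\nu}$. The error term is absorbed, so $\hat G_\theta=G(\hat\sigma_\theta)$ satisfies \eqref{stab} with $M\le CD^{(d-1)/\nu}$. It remains to replace $\hat\sigma_\theta$ by a partition.

Any measurable partition of $Q$ can be approximated in measure by one in which each of the phases $1,\dots,D$ is a nonempty finite union of cubes in $Q$, all with disjoint closures. As $d\ge3$, the cubes of each phase can be joined by arbitrarily thin polyhedral tubes, so that different phases keep disjoint closures and the complement stays connected. Thus $\hat\sigma_\theta$ lies in the closure of the families $\gamma_\theta$ arising from partitions as in \S\ref{model}.

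By \eqref{diff} the operators $\Lambda_\gamma-\Lambda_1$ are uniformly bounded on $L^2$. By density of $H^{1/2}$, the matrix $G(\gamma)$ is therefore continuous under $H$-convergence. So $\hat G$ lies in the pointwise closure of the forward maps $G$ of such partitions. These maps are bounded in $C^{1,1}(\Theta)$, so by the Arzel\`a--Ascoli theorem $\hat G$ also lies in their $C^1(\Theta)$ closure. As $\Theta$ is convex, any $G$ sufficiently close to $\hat G$ in $C^1(\Theta)$ satisfies \eqref{stab} with twice the constant.

(iii) We have $|h|_\infty\le C\,\Lip\,\|d\Lambda_{\gamma_\theta}(\kappa_h)\|$ in the interior of $\Theta$, and by continuity on all of $\Theta$. So \eqref{weak} gives the lower bound.

For the upper bound take the partition from (ii), and let $X=\Lambda_{\gamma_\theta}-\Lambda_{\gamma_{\theta'}}$. By \eqref{diff}, $\|X\|_{H^{-1/2}\to H^{1/2}}\le C|\theta-\theta'|_\infty$. Interpolation gives
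\[
\|G_\theta-G_{\theta'}\|_\lambda^2\le\|X\|^2\le C|\theta-\theta'|_\infty\|X\|_{H^{1/2}\to H^{-1/2}},
\]
and \eqref{stab} completes the proof.
\end{proof}

\subsection{The posterior}

\begin{proof}[Proof of Theorem \ref{bvm}]
(i) We use a direct expansion of the likelihood, as is usual in growing dimension \cite{Gho99}. All estimates are uniform in $\theta_0$. Put $a=N^{1/20}$. For small $c$, estimate \eqref{stab} gives
\[
|\theta-\theta_0|\le a\|G_\theta-G_{\theta_0}\|_\lambda\ \text{ on }\Theta,\qquad\lambda_{\min}(\N_{\theta_0})\ge a^{-2}.
\]
Both $D$ and $M$ are bounded by powers of $\log N$.

Let $N_x=\#\{i:X_i=x\}$ and $\xi(x)=MN^{-1/2}\sum_{i:X_i=x}\epsilon_i$. Then $E\|\xi\|_\lambda^2=M^2$. By Chebyshev's inequality, with probability tending to $1$,
\[
\|\xi\|_\lambda\le a/8,\qquad\max_x|MN_x/N-1|\le N^{-1/4}.
\]
We work on this event. Put $u=\sqrt N(\theta-\theta_0)$ and $V=\sqrt N(G_\theta-G_{\theta_0})$. The log-likelihood ratio against $\theta_0$ is
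\[
l(\theta)=\langle\xi,V\rangle_\lambda-\tfrac12\|V\|_\lambda^2\big(1+O(N^{-1/4})\big).
\]

If $|u|>a^2$, then $\|V\|_\lambda\ge a$ and so $l\le-a^2/8$. On the cube $|\theta-\theta_0|_\infty\le1/N$, which has prior mass at least $(c/N)^D$, we have $l\ge-1$. Hence the posterior mass of $\{|u|>a^2\}$ is at most $e^{1-a^2/8}(CN)^D$, which tends to $0$. Here the constants may depend on the prior.

The ball $\{|u|\le a^2\}$ corresponds to a subset of $\Theta$. On it the prior density varies by a factor $1+o(1)$, and $V=\I_{\theta_0}u+O(a^4N^{-1/2})$. Therefore
\[
l=\langle\xi,\I_{\theta_0}u\rangle_\lambda-\tfrac12u^T\N_{\theta_0}u+O(N^{-1/20}).
\]
Up to a constant, the main term is the log-density of the Gaussian law with covariance $\N_{\theta_0}^{-1}$ and mean
\[
\N_{\theta_0}^{-1}\I_{\theta_0}^*\xi=\sqrt N(\Psi_{\theta_0,N}-\theta_0).
\]
This mean has length at most $a\|\xi\|_\lambda\le a^2/8$, and the covariance has trace at most $Da^2$. So the Gaussian mass outside the ball is at most $CD/a^2\to0$. Both laws thus concentrate on a ball on which their densities are proportional up to a factor $1+o(1)$. Their total variation distance tends to $0$.

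(ii) We may assume that $\N_{\theta_0}$ is invertible. Let $h$ be a unit eigenvector for its least eigenvalue. Whatever the prior and the data, $\sqrt N\langle h,\vartheta-\Psi_{\theta_0,N}\rangle$ lies in an interval of length $C\sqrt{ND}$. By Theorem \ref{main}(i), the Gaussian mass of the corresponding slab is at most
\[
C\big(ND\,\lambda_{\min}(\N_{\theta_0})\big)^{1/2}\le C\sqrt{ND}\,\exp(-cD^{1/\nu}).
\]
This tends to $0$ when $D$ exceeds a large multiple of $(\log N)^\nu$.
\end{proof}

\end{document}
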